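\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\out}{out}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Counting graphical Markov models with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the Bayesian network models with hidden variables on $n$ observed variables, where two models are identified if they satisfy the same equality constraints. These are the nested Markov models. An explicit sum, of size $2^{(0.6024\ldots+o(1))n^2}$, gives their number with exponentially small relative error. Almost every model has a unique maximal arid graph, which consists of three large layers and exactly four exceptional vertices. As a consequence, all but an exponentially small fraction of the models have Verma constraints, and a typical model shares its conditional independences with $2^{\Omega(n^2)}$ others. We also give a polynomial time almost uniform sampler and show that local Markov chains mix exponentially slowly.

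Keywords: nested Markov model; Verma constraint; asymptotic enumeration; random sampling
\end{abstract}

\maketitle

\section{Introduction}

A {\em Bayesian network with hidden variables} is a statistical model given by a directed acyclic graph (DAG) in which only some of the vertices are observed. Different graphs can give the same model, so it is natural to ask (1) how many models there are on $n$ observed variables, (2) how much of its graph a typical model determines, and (3) how to draw a model at random. When nothing is hidden, these questions concern Markov equivalence classes of DAGs. They were studied in that form by Gillispie and Perlman~\cite{GP}, by He, Jia, and Yu~\cite{HJY}, and by Bernstein and Tetali~\cite{BT}, whose paper is our starting point. Here we answer all three, asymptotically, when any number of variables may be hidden.

An {\em acyclic directed mixed graph} (ADMG) has directed edges $x\to y$, which form no directed cycle, and bidirected edges $x\bi y$, which stand for hidden common causes. The ends of a bidirected edge are {\em spouses}. Every DAG with hidden vertices projects to an ADMG on its observed vertices, and every ADMG arises in this way. The conditional independences implied by an ADMG define its {\em ordinary model}. Hidden variables also produce further equations, known as {\em Verma constraints}~\cite{Robins,VP}. For instance, in the graph $1\to2\to3\to4$ with $2\bi4$, no conditional independence holds between $1$ and $4$, and yet $\sum_{x_2}p(x_2\mid x_1)\,p(x_4\mid x_1,x_2,x_3)$ does not depend on $x_1$. The {\em nested Markov model}~\cite{RERS} imposes both kinds of constraint. Evans~\cite{Evans} proved that for discrete observed variables and unrestricted hidden ones, it captures all the equality constraints there are. We take the observed variables to be binary and write $N_n$ for the number of distinct nested models of ADMGs on $\{1,\dots,n\}$.

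Call a nonempty vertex set $W$ {\em connected} if the bidirected edges inside $W$ connect it. A {\em sink} of $W$ is a vertex of $W$ with no child in $W$. The closure $\langle Y\rangle$ of a set $Y$ is the largest set $W\supseteq Y$ inside which every vertex has both a directed path and a bidirected path to $Y$. An ADMG is {\em maximal arid} if $\langle\{y\}\rangle=\{y\}$ for every $y$, and distinct vertices $x,y$ are adjacent whenever $\langle\{x,y\}\rangle$ is connected. Shpitser, Evans, and Richardson~\cite{SER} showed that every ADMG has the same nested model as some maximal arid graph on the same vertices. We work with a description of these graphs by forbidden subgraphs. An {\em obstruction} is a connected set of at least two vertices whose sinks are either a single vertex or two nonadjacent vertices.

\begin{prop}\label{obs}
An ADMG is maximal arid if and only if it has no obstruction.
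\end{prop}
\begin{proof}
An obstruction with the single sink $y$ lies in $\langle\{y\}\rangle$. An obstruction with sinks $x,y$ lies in $\langle\{x,y\}\rangle$ and joins $x$ to $y$ there, so this closure is connected. Conversely, a closure that violates either condition of the definition is itself an obstruction.
\end{proof}

In particular a maximal arid graph has at most one edge on each pair. Thus $x$ has exactly one of four {\em relations} to $y$, namely $\to$, $\leftarrow$, $\bi$, or nonadjacency, written $\nsim$. To exhibit an obstruction $W$ it is enough to give a bidirected path through $W$, one {\em root} or two nonadjacent roots, and a child in $W$ for every other vertex. Additional edges do no harm.

The rest of the paper has four sections. Section~\ref{layered} constructs a family of maximal arid graphs and shows that almost all of them have different models. Sections~\ref{regular} and~\ref{exceptional} show that almost every maximal arid graph belongs to the family. The outcome is our main result, Theorem~\ref{main}: up to a factor $1\pm2^{-\Omega(n)}$, both $N_n$ and the number of maximal arid graphs equal
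\begin{equation}\label{Tn}
T_n=27\sum_{a+b+c=n-3}\Bigl(1+\frac{2b}{5}\Bigr)\frac{n!}{a!\,b!\,c!}\;3^{b(a+c)}\,2^{ac+\binom b2}\,8^{a+c}\,20^{b}.
\end{equation}
So the equality constraints of a typical model determine its maximal arid graph completely. Theorem~\ref{verma} shows that the Verma constraints are essential for this, since conditional independence alone leaves $2^{\Omega(n^2)}$ candidates. Section~\ref{sampling} treats random generation.

For DAGs, Bernstein and Tetali~\cite{BT} examined the ratio of graphs to models by means of reachability posets, and Schmid and Sly~\cite{SS} later proved that this ratio has a finite limit. Jahn, Eberhardt, and Schulman~\cite{JES} showed that a uniformly random ADMG has the same ordinary model as $2^{\Omega(n^2)}$ other ADMGs, and left open whether more restrictive classes of graphs have smaller equivalence classes. Nested models on four vertices were studied in~\cite{SRRE}. We know of no earlier asymptotic count of nested models or of maximal arid graphs. Our outline follows the enumeration of posets by Kleitman and Rothschild~\cite{KR} and the regularity and stability method for graphs with forbidden subgraphs~\cite{EFR,BBS}. In such arguments one usually shows that a vertex which fits none of the main parts reduces the count. Here some such vertices increase it by an exponential factor, and they are the source of the Verma constraints.

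\section{Layered Graphs and Their Models}\label{layered}

This section proves the lower bound on $N_n$. Logarithms are to base $2$, and we fix the constants
\begin{gather*}
t=\log\tfrac32,\qquad \alpha=\frac{t}{4t+1}=0.17514\ldots,\qquad \beta=1-2\alpha=0.64970\ldots,\qquad \lambda=2\alpha t=0.20490\ldots,\\
\gamma=\frac{1+\lambda}{2}=0.60245\ldots,\qquad \kappa=\beta\log\tfrac52-3\lambda=0.24414\ldots,
\end{gather*}
and $\nu=-2\alpha\log\alpha-\beta\log\beta-\beta/2>0$. They satisfy
\begin{equation}\label{rows}
\alpha+\beta\log3=\beta+2\alpha\log3=2\gamma .
\end{equation}

\begin{table}[ht]
\centering
$\begin{array}{c|ccc}
 & A & B & C\\ \hline
A & \{\nsim\} & \{\nsim,\to,\bi\} & \{\nsim,\to\}\\
B & \{\nsim,\leftarrow,\bi\} & \{\nsim,\bi\} & \{\nsim,\to,\bi\}\\
C & \{\nsim,\leftarrow\} & \{\nsim,\leftarrow,\bi\} & \{\bi\}\\
D & \{\nsim,\leftarrow,\to\} & \{\nsim,\to\} & \{\nsim,\to,\bi\}
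\end{array}$
\medskip
\caption{Allowed relations of a vertex in the row part to a vertex in the column part}\label{tab}
\end{table}

\begin{defn}
A {\em core} is a mixed graph with at most one edge on each pair, together with a partition of its vertices into $A,B,C,D$, such that $|D|\le1$ and every pair obeys Table~\ref{tab}. A {\em layered graph} is formed from a core by adding a set $M=\{m_1,m_2,m_3\}$ of three vertices, again with at most one edge on each pair, so that:
\begin{enumerate}
\item no bidirected edge joins $M$ to the core;
\item edges between $A\cup D$ and $M$ point into $M$, and edges between $M$ and $C$ point into $C$;
\item for $i<j$ there is no edge $m_j\to m_i$ and no path $m_j\to b\to m_i$ with $b\in B$.
\end{enumerate}
The list $(A,B,C,D,m_1,m_2,m_3)$ is the {\em layout}.
\end{defn}

\begin{prop}\label{isarid}
Every layered graph is maximal arid.
\end{prop}
\begin{proof}
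For a topological order, list first the parents of $D$, then $D$, then the rest of $A$. Continue with $m_1,m_2,m_3$, inserting each vertex of $B$ after its parents and before its children, and end with $C$.

Suppose $W$ is an obstruction, so that it has at most two sinks and no two adjacent ones. Either $W\subseteq M$ or $W\cap M=\emptyset$. In the first case $W$ spans at most one directed edge. If it spans none, the ends of a bidirected edge are adjacent sinks. If it spans one, it is a triangle with two sinks. Hence $W\cap M=\emptyset$.

The vertices of $W\cap C$ are pairwise adjacent sinks, so there is at most one. Suppose there is one, $c$. A spouse of $c$ in $W\cap B$ would be a sink. So the only spouse of $c$ in $W$ is the vertex $d$ of $D$, all of whose spouses lie in $C$. Then $W=\{c,d\}$, which has two adjacent sinks.

Hence $W$ misses $C$, and therefore also $D$. Now the vertices of $W\cap B$ are sinks, and there is at least one because $A$ spans no edge. If $W\cap B=\{b\}$, any spouse of $b$ in $W$ is a sink. If $W\cap B=\{b,b'\}$ with $b\nsim b'$, then $W$ contains a path $b\bi a\bi b'$, and $a$ is a third sink. Both cases are impossible.
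\end{proof}

Suppose a vertex is to be joined to a list of $k$ vertices without bidirected edges, and with its parents listed before its children. Conditioning on the position of the first child, if any, shows that the number of ways is
\begin{equation}\label{words}
2^k+k2^{k-1}=2^k(1+k/2).
\end{equation}
For $k=3$ this is $20$. Put
\[
f(a,b,c)=\frac{(a+b+c)!}{a!\,b!\,c!}\,3^{b(a+c)}2^{ac+\binom b2},\qquad L_n=\sum_{a+b+c=n}f(a,b,c).
\]
With $|A|=a$, $|B\cup D|=b$ and $|C|=c$, there are $f(a,b,c)$ cores with $D=\emptyset$ and $bf(a,b,c)$ cores with $D\ne\emptyset$. Each vertex of $B$ can be joined to $M$ in $20$ ways and each other core vertex in $8$ ways. There are $27$ choices inside $M$. So the number $T_n$ in~\eqref{Tn} counts the layered graphs together with their layouts. A {\em random layered graph} is a uniform choice among these $T_n$ objects.

\begin{lem}\label{asym}
We have $L_n=\Theta(n^{-1}2^{\gamma n^2+\nu n})$ and $T_n=\Theta(n^42^{\kappa n}L_n)$. For fixed $\varepsilon>0$, the sizes of $A,B,C$ in a random layered graph are within $\varepsilon n$ of $\alpha n,\beta n,\alpha n$ with probability $1-2^{-\Omega(n^2)}$. The set $D$ is empty with probability $O(1/n)$.
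\end{lem}
\begin{proof}
For $a+b+c=n$, put $u=b-\beta n$ and $w=a-c$. Completing the square gives
\begin{equation}\label{square}
b(a+c)\log3+ac+\tfrac12b^2=\gamma n^2-(t+\tfrac14)u^2-\tfrac14w^2 .
\end{equation}
The multinomial coefficient in $f$ equals $\alpha^{-a-c}\beta^{-b}p$, where $p$ is a multinomial probability. This probability is always $O(1/n)$, and is $\Theta(1/n)$ for bounded $u,w$. Thus
\[
f(a,b,c)=p\,2^{\gamma n^2+\nu n-(t+1/4)u^2-w^2/4+O(|u|)},
\]
and summing gives the estimate for $L_n$. The further factor $(1+2b/5)(5/2)^b$ in $T_n$ does not affect the Gaussian decay in $u$ and $w$. This proves the claims about the sizes, and shows that $T_n=\Theta(n^48^n(5/2)^{\beta n}L_{n-3})$. Finally $L_{n-3}=\Theta(2^{-6\gamma n}L_n)$ and $6\gamma=3+3\lambda$.
\end{proof}

\begin{defn}
A layered graph is {\em typical} if it has a layout with the following properties.
\begin{enumerate}
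\item[(T1)] The degree of each vertex, divided by $n$, is within $0.001$ of
\[
\begin{array}{ll}
\alpha/2+2\beta/3=0.5207\ldots\text{ on }A,\quad& 4\alpha/3+\beta/2=0.5583\ldots\text{ on }B\cup D,\\
\alpha+3\beta/5=0.5649\ldots\text{ on }M,& 3\alpha/2+2\beta/3=0.6958\ldots\text{ on }C.
\end{array}
\]
\item[(T2)] If $z\to y$ or $z\bi y$, then some $x\in A\cup B$ other than $y,z$ has $x\nsim z$, and $x\to y$ or $x\bi y$.
\item[(T3)] The vertex of $D$, if present, has a child in $A$. Also $m_1$ is an ancestor of $m_2$, $m_2$ of $m_3$, and $m_3$ of every vertex of $C$.
\item[(T4)] For all $b\in B$ and $c\in C$, some $b'\in B$ has $b\bi b'\bi c$ and $b'\to m_1$.
\item[(T5)] There are at least $n^2/50$ pairs $(b,c)\in B\times C$ such that $b\nsim c$ and $b$ has a child in $M$.
\end{enumerate}
\end{defn}

\begin{lem}\label{typ}
A random layered graph satisfies (T1)--(T5) with probability $1-2^{-\Omega(n)}$. The number of typical graphs is $(1-2^{-\Omega(n)})T_n$.
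\end{lem}
\begin{proof}
Fix a layout with sizes as in Lemma~\ref{asym}, for a small $\varepsilon$. Of the $20$ ways to join $b\in B$ to $M$, there are $12$ in which $b$ is adjacent to a given $m_i$, and $12$ in which $b$ has a child. This gives the expected degrees in (T1). The expected number of pairs in (T5) is $|B||C|/5$, and $\alpha\beta/5>0.022$. Hoeffding's inequality now gives (T1) and (T5), the latter by summing independent contributions over $b$.

The other conditions follow from the existence of $O(n^2)$ witnesses. Each has $\Omega(n)$ candidates, which succeed independently with probability bounded away from zero. In (T2) we look for a spouse of $y$ in $B$ if $y\in A\cup B\cup C$, and for a parent of $y$ in $A$ otherwise. For the ancestral relations in (T3) we look for directed paths of length two through $B$.

It remains to see that a graph has at most one such layout. By (T1) the graph determines $A$, $B\cup D$, $M$ and $C$. By (T3) it determines $D$ and the order of $M$.
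\end{proof}

To tell models apart we use their tangent spaces. Let $\cS(G)$ be the family of sets $Y$ for which there is a connected set $W$ with
\[
\{\text{sinks of }W\}\subseteq Y\subseteq W\cup\pa(W),
\]
where $\pa(W)$ is the set of parents of vertices of $W$. These are the parametrizable sets of~\cite{Evans}. There $W$ is required to be intrinsic, that is, connected and equal to its closure. The family is the same, because replacing a connected set by its closure keeps it connected and creates no new sink.

\begin{thm}[Evans~\cite{Evans}]
The tangent space of the binary nested model of $G$ at the uniform distribution is spanned by the functions $x\mapsto(-1)^{\sum_{v\in Y}x_v}$ with $Y\in\cS(G)$.
\end{thm}

These functions are linearly independent as $Y$ ranges over all sets, so the model determines $\cS(G)$.

\begin{prop}\label{distinct}
Maximal arid graphs with the same nested model have the same adjacencies. Typical graphs with the same nested model are equal.
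\end{prop}
\begin{proof}
If $x\to y$ or $x\bi y$, then $\{x,y\}\in\cS(G)$, by taking $W=\{y\}$ or $W=\{x,y\}$. If $x\nsim y$, no single vertex can serve as $W$, and a larger $W$ would be an obstruction. So the pairs in $\cS(G)$ are exactly the adjacent pairs.

Let $G$ be typical. By (T1) its adjacencies determine $C\cup M$. We claim that the edge between $y$ and $z$ has an arrowhead at $y$ if and only if some third vertex $x\notin C\cup M$ is adjacent to $y$, is not adjacent to $z$, and has $\{x,y,z\}\in\cS(G)$. This recovers $G$ from $\cS(G)$.

If there is an arrowhead at $y$, take $x$ from (T2), and let $W$ consist of $y$ and its spouses among $x,z$. Suppose instead that $y\to z$ and that such an $x$ exists, with a corresponding set $W$. No vertex of the triple is a child of the other two, so $|W|\ge2$. The vertices $y,z$ are not both sinks of $W$, and $W$ is not an obstruction, so its sinks are exactly $x$ and $y$. Then $z\notin W$, so $z$ has a child $w\in W$, and $w\ne x,y$.

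Since $x\notin M$, the set $W$ misses $M$. Neither of its sinks is in $C$, so it misses $C$ and hence $D$. All vertices of $W\cap B$ are now sinks, so $w\in A$. The path $y\to z\to w$ then forces $z\in D$ and $y\in A$. This leaves $x$ as the only possible vertex of $W\cap B$. But $w$ needs both a child and a spouse in $W\cap B$, a contradiction.
\end{proof}

\section{Regular Partitions of Maximal Arid Graphs}\label{regular}

This section shows that almost every maximal arid graph resembles a random core on a large scale.

\begin{defn}
A partition $(A,B,C)$ of the vertices of $G$ is {\em $\eta$-uniform} if its parts have sizes within $\eta n$ of $\alpha n,\beta n,\alpha n$, and the following holds for all parts $P,Q$, all $X\subseteq P$ and $Y\subseteq Q$, and each relation. The number of pairs in $X\times Y$ with that relation is within $\eta n^2$ of $p|X||Y|$, where $p$ is the probability of the relation under the uniform distribution on the $(P,Q)$ entry of Table~\ref{tab}.
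\end{defn}

We use the regularity lemma for digraphs~\cite{AS}, reading a bidirected edge as a pair of opposite arcs. Given $\varepsilon>0$, it partitions the vertices of any large maximal arid graph $G$ into {\em clusters} $V_1,\dots,V_q$ whose sizes differ by at most one. Here $q\ge1/\varepsilon$ is bounded in terms of $\varepsilon$, and all but $\varepsilon q^2$ pairs of clusters are $\varepsilon$-regular for each of the four relations.

Let $\varepsilon\ll\theta\ll1$. For a regular pair, let $R_{ij}$ be the set of relations with density at least $\theta$ from $V_i$ to $V_j$. For an irregular pair, let $R_{ij}=\emptyset$. By the usual counting lemma, $G$ contains any configuration of at most six vertices, assigned to clusters, in which relations are prescribed only between different clusters and are taken from the sets $R_{ij}$.

Order the clusters by their median vertices in a topological order of $G$. If $R_{ij}$ contains $\to$, then by regularity some vertex in the later half of $V_i$ has a child in the earlier half of $V_j$, so $i$ precedes $j$. In particular $|R_{ij}|\le3$. Write $i\Rightarrow j$, and call the pair {\em heavy}, if $R_{ij}=\{\nsim,\to,\bi\}$. Let $\out(i)=\{j:i\Rightarrow j\}$. Call a pair {\em thin} if $|R_{ij}|\le1$. Thin pairs have {\em weight} $0$, and other pairs have weight $\log|R_{ij}|$.

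\begin{lem}\label{rules}
The following hold, where $l\ne l'$.
\begin{enumerate}
\item If $i\Rightarrow j$ and $R_{jl}$ contains $\to$, then $R_{il}$ does not contain $\bi$. Hence there is no heavy triangle, and $R_{ll'}\subseteq\{\nsim,\bi\}$ for $l,l'\in\out(i)$.
\item If $R_{jj'}\not\subseteq\{\nsim\}$, then $R_{ll'}\subseteq\{\bi\}$ for $l,l'\in\out(j)\cap\out(j')$.
\item If $i\Rightarrow j$, then $R_{ll'}\subseteq\{\bi\}$ for $l,l'\in\out(j)$.
\end{enumerate}
\end{lem}
\begin{proof}
Below, vertices named $x,w,w',y,y'$ lie in $V_i,V_j,V_{j'},V_l,V_{l'}$ respectively. If the first claim of (1) fails, there is an obstruction with root $y$:
\[
w_2\bi x_1\bi y\bi x_2\bi w_1,\qquad x_1\to w_1\to y,\quad x_2\to w_2\to y.
\]
The other claims of (1) follow, since a heavy triangle would be transitively ordered. For (2) and (3) it now suffices to exclude $\nsim$ from $R_{ll'}$, and we do so by obstructions with roots $y\nsim y'$. In (2), after exchanging $j$ and $j'$ if necessary, one of the following is available:
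\[
y\bi w\bi w'\bi y',\quad w\to y',\ w'\to y;\qquad\qquad y\bi w\bi y'\bi w',\quad w\to w'\to y.
\]
In (3), take $y\bi w_1\bi x\bi w_2\bi y'\bi w_3$ with $w_1\to y'$, $w_2\to y$ and $x\to w_3\to y$.
\end{proof}

\begin{lem}\label{turan}
In any set of $r\ge1$ clusters, some cluster has weighted degree at most $2\gamma r$. If $\sigma$ is small and all weighted degrees are at least $(2\gamma-\sigma)r$, then the set has a partition into parts $A,B,C$ of relative sizes $\alpha+O(\sigma)$, $\beta+O(\sigma)$, $\alpha+O(\sigma)$, such that $R_{ij}$ equals the corresponding entry of Table~\ref{tab} for all but $O(\sigma r^2)$ pairs.
\end{lem}
\begin{proof}
In this proof all sizes are divided by $r$. Let $h(i)$ be the size of the set of heavy neighbors of $i$. Let $z(i)$ be the size of the set of its thin neighbors, with $i$ itself included. The weighted degree of $i$ is $(1+th(i)-z(i))r$. Suppose that for some $s>1/3$,
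\begin{equation}\label{mindeg}
th(i)-z(i)\ge ts\quad\text{for all }i.
\end{equation}
Let $v$ be the first cluster that has a heavy in-neighbor. Put $A=\{i:i\Rightarrow v\}$ and $C=\out(v)$, and let $B$ be the rest, so that $|B|=1-h(v)$. As there is no heavy triangle, all heavy neighbors of clusters in $A\cup C$ lie in $B$. For a cluster in $A$ they are all out-neighbors, by the choice of $v$.

Suppose $a,a'\in A$ have $R_{aa'}\not\subseteq\{\nsim\}$. The set $\out(a)\cap\out(a')$ contains $v$, so by Lemma~\ref{rules}(2) its size is at most $z(v)$. Therefore $1-h(v)\ge2s-z(v)$. Since $t<1$, \eqref{mindeg} gives $h(v)-z(v)\ge s$, and we get $1\ge3s$, a contradiction. So $R_{aa'}\subseteq\{\nsim\}$ throughout $A$. By Lemma~\ref{rules}(3), $R_{cc'}\subseteq\{\bi\}$ throughout $C$.

Apply~\eqref{mindeg} to a cluster in the larger of $A$ and $C$. This gives
\begin{equation}\label{chain}
\frac s2\le\frac{h(v)}2\le\max(|A|,|C|)\le t(|B|-s)\le t(1-2s),
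\end{equation}
and so $s\le2\alpha$. Since $2\alpha>1/3$ and $1+2\alpha t=2\gamma$, the first statement follows.

For the second, take $s=2\alpha-\sigma/t$. All inequalities in~\eqref{chain} are then tight up to $O(\sigma)$, which gives the sizes of the parts. Each $i\in A\cup C$ has $h(i)\le\beta+O(\sigma)$ and $z(i)\ge\alpha-O(\sigma)$. As $t\beta-\alpha=2\alpha t$, both bounds are tight up to $O(\sigma)$ by~\eqref{mindeg}. So $i$ is heavy to all of $B$ except a set of size $O(\sigma)$, and its thin neighbors outside its own part have size $O(\sigma)$. Any heavy neighbor $b$ of $i$ has $h(b)\le1-h(i)\le2\alpha+O(\sigma)$, and hence $z(b)=O(\sigma)$.

For $c\in C$, all pairs in $\out(c)$ are thin by Lemma~\ref{rules}(3), so $|\out(c)|=O(\sigma)$. This settles the pairs between $B$ and $A\cup C$. For $a\in A$ and $c\in C$, the path $a\Rightarrow v\Rightarrow c$ gives $R_{ac}\subseteq\{\nsim,\to\}$, with equality unless the pair is thin. Finally, fix $a\in A$. The set $\out(a)$ covers all of $B$ except a set of size $O(\sigma)$. Its members have $z=O(\sigma)$, and by Lemma~\ref{rules}(1) each pair in it that is not thin has the relations $\{\nsim,\bi\}$.
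\end{proof}

\begin{prop}\label{stab}
For each $\eta>0$, all but $2^{\gamma n^2-\Omega(n^2)}$ maximal arid graphs on $n$ vertices have an $\eta$-uniform partition.
\end{prop}
\begin{proof}
Choose $\varepsilon\ll\theta\ll\sigma\ll\eta$, and fix a regular partition of each graph. Let $d_{ij}$ be the vector of the four densities from $V_i$ to $V_j$, and let $H(G)=\sum_{i<j}|V_i||V_j|H(d_{ij})$, where $H(d_{ij})$ is the Shannon entropy. There are $2^{O(n)}$ choices of the partition and the vectors $d_{ij}$. Each choice is shared by at most $2^{H(G)}4^{\varepsilon n^2}$ graphs. So we may discard the graphs with $H(G)<(\gamma-\sigma^2/2)n^2$.

Take a remaining graph. For a regular pair, let $d'_{ij}$ be $d_{ij}$ conditioned on $R_{ij}$, which changes it by $O(\theta)$. By continuity of entropy, $\sum H(d'_{ij})\ge(\gamma-\sigma^2)q^2$, where the sum is over regular pairs. Each term is at most the weight of its pair. On the other hand, deleting clusters one at a time by Lemma~\ref{turan} shows that the total weight is at most $\gamma q(q+1)$. It follows that
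\[
\sum\bigl(\log|R_{ij}|-H(d'_{ij})\bigr)=O(\sigma^2q^2).
\]
By the Pinsker and Cauchy--Schwarz inequalities, $d_{ij}$ is on average within $O(\sigma)$ of the uniform distribution on $R_{ij}$.

Now repeatedly delete a cluster of weighted degree less than $(2\gamma-\sigma)r$, where $r$ is the current number of clusters. If $j$ such deletions are possible, the original total weight is at most $\gamma q(q+1)-\sigma jq/2$. Since that weight is at least $(\gamma-\sigma^2)q^2$, the process stops with $j\le3\sigma q$. Apply Lemma~\ref{turan} to what is left, and assign the deleted clusters arbitrarily. The vectors $d_{ij}$ are then on average within $O(\sigma)$ of the uniform distributions on the entries of Table~\ref{tab}. By regularity, the three unions of clusters form an $O(\sigma)$-uniform partition.
\end{proof}

\section{Exceptional Vertices}\label{exceptional}

A uniform partition says nothing about any one vertex, and a single vertex can change the count by an exponential factor. This section classifies the vertices individually. Set $\delta=10^{-3}$ and $\rho=\delta/100$, and choose $\eta\ll\xi\ll\rho$. Throughout, $n$ is large and $G$ is a maximal arid graph with an $\eta$-uniform partition $(A,B,C)$.

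\begin{lem}\label{embed}
Let $U_1,\dots,U_\ell$, with $\ell\le5$, be sets of size at least $\xi n$, each inside one part. For some pairs of indices, prescribe a relation allowed by Table~\ref{tab}. Then there are distinct $u_i\in U_i$ with the prescribed relations.
\end{lem}
\begin{proof}
The number of tuples with these relations is a sum of products of at most ten indicators. Replace the indicators, one at a time, by their probabilities $p\ge1/3$. Fixing all but the two vertices concerned and using uniformity, we see that each replacement changes the sum by at most $\eta n^\ell$. So there are at least $(3^{-10}\xi^5-10\eta)n^\ell$ tuples, and only $O(n^{\ell-1})$ of them repeat a vertex.
\end{proof}

Let $Z$ be a list of at most four vertices. The {\em word} of a vertex $x\notin Z$ is the list of relations of the members of $Z$ to $x$. For a part $Q$, the {\em palette} $\cP_Q(Z)$ is the set of words taken by at least $\xi n$ vertices of $Q$. It is nonempty, and is contained in the product of the palettes of the members of $Z$. Put
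\[
e(Z)=\alpha\log|\cP_A(Z)|+\beta\log|\cP_B(Z)|+\alpha\log|\cP_C(Z)|.
\]
For a single vertex we write $v\to Q$ when $\cP_Q(v)$ contains $\to$, and likewise for the other relations.

\begin{defn}
A vertex has {\em type} $A$, $B$, $C$ or $D$ if its three palettes are the entries of that row of Table~\ref{tab}. It is {\em free} if none of its palettes contains $\bi$. It is {\em poor} if it has no type and is not free. A free vertex $v$ {\em splits} the part $Q$ if $v\to Q$ and $v\leftarrow Q$.
\end{defn}

A vertex with a type is not free, and has $e(v)=2\gamma$ by~\eqref{rows}. All but $\xi n$ vertices have the type of their own part. Indeed, let $X$ be the set of vertices in one part whose count of some relation to some part is too large by more than $\xi n/2$. Uniformity gives $|X|\le2\eta n/\xi$, and the same holds for counts that are too small.

\begin{lem}\label{single}
A poor vertex has $e(v)\le2\gamma-\delta$. A free vertex splits at most one part. If it splits $B$, then $\cP_A(v)\subseteq\{\nsim,\leftarrow\}$ and $\cP_C(v)\subseteq\{\nsim,\to\}$.
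\end{lem}
\begin{proof}
No vertex $v$ satisfies the hypotheses in a row of the table below, since Lemma~\ref{embed} would produce the directed cycle or obstruction shown. Vertices named $a,b,c,x,y$ lie in $A,B,C,P,Q$ respectively, and two roots are always chosen nonadjacent. In row 1, $(P,Q)$ is $(A,B)$, $(A,C)$ or $(B,C)$. In row 2 it is $(A,B)$ or $(B,C)$. In row 12, $P$ is $A$ or $B$.
\begin{center}\small
$\begin{array}{r|l|l|l|l}
 &\text{hypotheses}&\text{bidirected path}&\text{directed edges}&\text{roots}\\ \hline
1& v\to P,\ v\leftarrow Q& & v\to x\to y\to v&\\
2& v\bi P,\ v\leftarrow Q& v,x,y_1,y_2& x\to y_2\to v,\ y_1\to v& v\\
3& v\bi A,\ v\leftarrow C& v,a,b,c_1,c_2& a\to c_1\to v,\ b\to c_2\to v& v\\
4& v\to A,\ v\bi B& b_1,v,b_2,a& v\to a\to b_1& b_1,b_2\\
5& v\bi A,\ v\to B& b_1,a_1,v,a_2,b_2& a_1\to b_2,\ a_2\to b_1,\ v\to b_1& b_1,b_2\\
6& v\bi A,\ v\to A& b_1,a_1,v,a_2,b_2,a_3& a_1\to b_2,\ a_2\to b_1,\ v\to a_3\to b_1& b_1,b_2\\
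7& v\leftarrow A,\ v\to B,\ v\bi B& b_1,a,b_2,v& a\to v\to b_1& b_1,b_2\\
8& v\to B,\ v\bi B,\ v\bi C& c,v,b_1,b_2& v\to b_2\to c,\ b_1\to c& c\\
9& v\leftarrow B,\ v\bi B,\ v\to C& c,b_1,b_2,v& b_1\to v\to c,\ b_2\to c& c\\
10& v\leftarrow B,\ v\bi B,\ v\nsim C& c,b_1,b_2,v& b_1\to v,\ b_2\to c& v,c\\
11& v\leftarrow B,\ v\to B,\ v\bi C& v,c,b_1,b_2& b_1\to v\to b_2\to c& c\\
12& v\leftarrow B,\ v\to B,\ v\bi P& c,b_1,b_2,x,v& b_1\to v\to b_2\to c,\ x\to c& c
\end{array}$
\end{center}
Row 1 gives the statements about free vertices. Now let $v$ be poor. By rows 11 and 12, $\cP_B(v)$ does not contain both $\to$ and $\leftarrow$.

If $\cP_B(v)=\{\nsim,\to,\bi\}$, then rows 4, 5, 7 give $\cP_A(v)=\{\nsim\}$, and rows 1, 8 give $\cP_C(v)\subseteq\{\nsim,\to\}$. If $\cP_B(v)=\{\nsim,\leftarrow,\bi\}$, then rows 1, 2 give $\cP_A(v)\subseteq\{\nsim,\leftarrow\}$, and rows 2, 9, 10 give $\cP_C(v)=\{\bi\}$. In both cases the inclusion is strict, as $v$ has no type. Hence $e(v)=2\gamma-\alpha$.

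Next let $|\cP_B(v)|=2$, and suppose that $|\cP_A(v)||\cP_C(v)|\ge9$. Both factors are then at least $3$, and by row 6, $\cP_A(v)$ is $\{\nsim,\leftarrow,\bi\}$ or $\{\nsim,\leftarrow,\to\}$. In the first case rows 2, 3, 5 show that $v$ has type $B$. In the second, rows 1, 4 show that it has type $D$. So the product is at most $8$, and $e(v)\le2\gamma-\alpha\log\frac98$. Finally, if $|\cP_B(v)|=1$, then $e(v)\le4\alpha<1$.
\end{proof}

Call a pair $u,v$ of vertices with types {\em full} if $\cP_Q(u,v)=\cP_Q(u)\times\cP_Q(v)$ for each part $Q$, and {\em defective} otherwise. A defective pair has $e(u,v)\le4\gamma-\alpha\log\frac98\le4\gamma-2\delta$.

\begin{lem}\label{pairs}
A set of vertices with types, all of whose pairs are full, is a core when partitioned by type.
\end{lem}
\begin{proof}
The following table excludes, by Lemma~\ref{embed}, every relation not allowed by Table~\ref{tab}. Its last row excludes a second vertex of type $D$.
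\begin{center}\small
$\begin{array}{l|l|l|l|l|l}
\text{type of }u&\text{type of }v&\text{relation}&\text{bidirected path}&\text{directed edges}&\text{roots}\\ \hline
A&A&u\bi v& b_1,u,v,b_2& u\to b_2,\ v\to b_1& b_1,b_2\\
A,B&A&u\to v& b_1,u,b_2,v& u\to v\to b_1& b_1,b_2\\
A&C&u\bi v& v,u,b_1,b_2& u\to b_2\to v,\ b_1\to v& v\\
C&A&u\to v& & u\to v\to b\to u&\\
B,C&B&u\to v& c,u,b,v& u\to v\to c,\ b\to c& c\\
C&C&u\to v& u,b_1,b_2,v& b_2\to u\to v,\ b_1\to v& v\\
C&C&u\nsim v& u,b_1,b_2,v& b_2\to u,\ b_1\to v& u,v\\
D&A,B&u\bi v& c,u,v,b& u\to b\to c,\ v\to c& c\\
B,C&D&u\to v& & u\to v\to a\to u&\\
D&D&\text{any}& & u\to a_1\to v\to a_2\to u&
\end{array}$
\end{center}
In each row, fullness supplies at least $\xi n$ candidates for every auxiliary vertex.
\end{proof}

Suppose next that $m_1,m_2,m_3$ are free vertices that split $B$, listed in a topological order of $G$. By Lemma~\ref{single} and~\eqref{words}, there are $8$, $20$ and $8$ words that can appear in their joint palettes on $A$, $B$ and $C$. Call a vertex $u$ with a type {\em compatible} with them if, for each part $Q$, the palette $\cP_Q(m_1,m_2,m_3,u)$ contains every one of these words followed by every relation in $\cP_Q(u)$. If $u$ is not compatible, then
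\begin{equation}\label{four}
e(m_1,m_2,m_3,u)\le3+\beta\log\tfrac52+2\gamma-\alpha\log\tfrac{60}{59}\le8\gamma+\kappa-2\delta .
\end{equation}

\begin{lem}\label{finish}
Suppose that all vertices other than $m_1,m_2,m_3$ have types and are compatible with $m_1,m_2,m_3$, and that all their pairs are full. Then $G$ is layered.
\end{lem}
\begin{proof}
These vertices form a core by Lemma~\ref{pairs}, and condition (3) of the definition holds by the choice of order. Let $m$ be one of the $m_i$ and let $u$ be in the core. If $u$ has type $A$ or $D$, an edge $m\to u$ lies on a cycle $m\to u\to b\to m$. If $u$ has type $C$, an edge $u\to m$ lies on a cycle $u\to m\to b\to u$. This gives (2). For (1), an edge $u\bi m$ yields one of the following obstructions.
\begin{center}\small
$\begin{array}{l|l|l|l}
\text{type of }u&\text{bidirected path}&\text{directed edges}&\text{root}\\ \hline
A,B& c,b_1,b_2,u,m& b_1\to m\to b_2\to c,\ u\to c& c\\
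C& m,u,b_1,b_2& b_1\to m\to b_2\to u& u\\
D& m,u,c,b_1,b_2& b_1\to m\to b_2\to c,\ u\to b_2& c
\end{array}$
\end{center}
All the auxiliary vertices exist by compatibility and Lemma~\ref{embed}.
\end{proof}

\begin{prop}\label{upper}
At most $2^{-\Omega(n)}T_n$ maximal arid graphs on $n$ vertices are not layered.
\end{prop}
\begin{proof}
By Proposition~\ref{stab} and Lemma~\ref{asym}, it is enough to count graphs with an $\eta$-uniform partition. For each, fix such a partition, a topological order, and a maximal collection of disjoint defective pairs. Below, $\zeta$ denotes a quantity that tends to $0$ with $\xi$, so we may assume $\zeta\ll\delta\rho$.

First consider graphs in which the collection has at least $p=\lfloor\rho n\rfloor$ pairs. Record the partition, $p$ of the pairs, and their palettes, in $2^{O(n\log n)}$ ways. Among the other $n-2p$ vertices, all but $O(\eta n^2)$ pairs obey Table~\ref{tab}. By~\eqref{square} there are at most $2^{\gamma(n-2p)^2+\zeta n^2}$ choices for the graph on them. For each recorded pair, all but $O(\xi n)$ vertices have words in its palettes. So the pair can be joined to the other $n-2p$ vertices in at most $2^{(4\gamma-2\delta+\zeta)n}$ ways. There are at most $2^{4p^2}$ graphs on the $2p$ recorded vertices. The logarithm of the product is at most
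\[
\gamma n^2-2\delta pn+7p^2+2\zeta n^2+O(n\log n)\le(\gamma-\delta\rho)n^2,
\]
so these graphs can be ignored.

For a remaining graph, let $F$ be the set of free vertices. Let $E$ consist of the poor vertices and the vertices of the chosen pairs. Put $k=|F|$, $r=|E|$ and $j=k+r$, so that $j\le3\rho n$. Let $k_Q$ be the number of free vertices that split $Q$. By Lemma~\ref{pairs}, the other $n-j$ vertices form a core. We count the graphs with given $k,k_B,r$ in four steps. The original partition is not recorded. We use the partition of the core by type in its place, and the two disagree on at most $\xi n$ vertices.

\begin{itemize}
\item Record $F$ in topological order, the poor vertices, the chosen pairs, and all their palettes, in $2^{O((j+1)\log n)}$ ways. Record the graph on $E\cup F$ in at most $2^{j^2}$ ways.

\item Record the core with its partition. By Lemma~\ref{asym}, the number of choices is at most
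\[
(n+1)L_{n-j}=O\bigl(n\,2^{-2\gamma jn+\gamma j^2}L_n\bigr).
\]

\item Let $Z$ be a poor vertex or a chosen pair. All but $O(\xi n)$ core vertices have a type $Q\in\{A,B,C\}$ and a word in $\cP_Q(Z)$. So $Z$ can be joined to the core in at most $2^{(e(Z)+\zeta)n}$ ways. This gives at most $2^{(2\gamma-\delta+\zeta)rn}$ choices for the edges between $E$ and the core.

\item For each $v\in F$, there are $O(\xi n)$ core vertices that have type $D$, or to which the relation of $v$ is outside the palette for their type. Record these exceptions and their relations, in at most $2^{\zeta kn}$ ways in all. Now take a core vertex $x$ of type $Q\ne D$. Each of the $k-k_Q$ free vertices that do not split $Q$ has at most two possible relations to $x$, unless the relation is already recorded. For the other $k_Q$, temporarily replace the recorded relations by $\nsim$. No spouse of $x$ remains among them, and its parents precede its children. By~\eqref{words}, there are thus at most $2^k(1+k_Q/2)$ ways to join $x$ to $F$.
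\end{itemize}

Define $g(i)=\beta\log(1+i/2)-\lambda i$. We have $k_A+k_C\le k-k_B$, and $\alpha\log(1+i/2)\le\alpha ti=\lambda i/2$ for integers $i\ge0$. Therefore
\[
k+\alpha\log\Bigl(1+\frac{k_A}2\Bigr)+\beta\log\Bigl(1+\frac{k_B}2\Bigr)+\alpha\log\Bigl(1+\frac{k_C}2\Bigr)\le2\gamma k+g(k_B)-\frac\lambda2(k-k_B).
\]
So the last step contributes at most $2^{(2\gamma k+g(k_B)-\delta(k-k_B)+\zeta k)n}$. Multiply the four bounds and use $(1+\gamma)j^2\le6\rho jn$. The number of graphs with given $k,k_B,r$ is at most
\begin{equation}\label{count}
L_n\,2^{\left(g(k_B)-\delta(j-k_B)+\delta(j+1)/10\right)n}.
\end{equation}

The function $g$ is concave, and
\[
g(0)=0,\quad g(1)=0.1751\ldots,\quad g(2)=0.2398\ldots,\quad g(3)=\kappa=0.2441\ldots,\quad g(4)=0.2101\ldots.
\]
Hence $g(i)\le\kappa-\delta(i+1)$ for every nonnegative integer $i\ne3$. Also $j-3\ge(j+1)/5$ when $j\ge4$. So unless $j=k_B=3$, the bound~\eqref{count} is at most $L_n2^{(\kappa-\delta(j+1)/10)n}$. Each $j$ arises from at most $(j+1)^2$ triples $k,k_B,r$. By Lemma~\ref{asym}, all these cases together contribute $2^{-\Omega(n)}T_n$.

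There remains the case in which $E$ is empty and $F$ consists of three vertices that split $B$. If $G$ is not layered, then by Lemma~\ref{finish} some vertex $u$ is not compatible with them. Count again, removing the single list $Z=(m_1,m_2,m_3,u)$ and treating it as in the third step. By~\eqref{four}, the number of these graphs is at most
\[
n^{O(1)}L_{n-4}\,2^{(8\gamma+\kappa-2\delta+\zeta)n}\le L_n2^{(\kappa-\delta)n}=2^{-\Omega(n)}T_n.\qedhere
\]
\end{proof}

\begin{thm}\label{main}
The number $N_n$ of nested Markov models on $n$ vertices, and the number of maximal arid graphs on $n$ vertices, are both
\[
\bigl(1\pm2^{-\Omega(n)}\bigr)T_n=\Theta\bigl(n^3\,2^{\gamma n^2+(\nu+\kappa)n}\bigr).
\]
All but a fraction $2^{-\Omega(n)}$ of the models have exactly one maximal arid graph, and it is a typical layered graph. For all but a fraction $O(1/n)$, this graph has exactly four vertices outside the layers $A,B,C$.
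\end{thm}
\begin{proof}
By Propositions~\ref{isarid} and~\ref{distinct} and Lemma~\ref{typ}, the $(1-2^{-\Omega(n)})T_n$ typical graphs are maximal arid and have distinct models. There are at most $T_n$ layered graphs, so by Proposition~\ref{upper} at most $2^{-\Omega(n)}T_n$ maximal arid graphs are not typical. Every model has a maximal arid graph~\cite{SER}. Once we discard the models of the graphs that are not typical, each remaining model has exactly one. The order of growth and the last statement come from Lemma~\ref{asym}.
\end{proof}

\subsection{Verma constraints and discussion}

An {\em inducing path} is a path on which every interior vertex receives two arrowheads and is an ancestor of an endpoint. An ADMG is a {\em maximal ancestral graph} if no vertex is an ancestor of one of its spouses and no inducing path joins two nonadjacent vertices. We use the following result of Richardson and Spirtes~\cite{RS}; see also~\cite[Section 3.3]{HE}. Every ADMG $G$ implies the same conditional independences as a maximal ancestral graph. In that graph two vertices are adjacent exactly when an inducing path joins them in $G$. Their edge is directed from ancestor to descendant if they are so related in $G$, and is bidirected otherwise.

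\begin{thm}\label{verma}
The fraction of nested models on $n$ vertices that equal the ordinary model of some ADMG is $O(n^{-4}2^{-\kappa n})$. Moreover, all but a fraction $2^{-\Omega(n)}$ of the nested models belong to a family of at least $2^{n^2/50}$ distinct nested models whose graphs imply the same conditional independences.
\end{thm}
\begin{proof}
For the first statement, it suffices by Lemma~\ref{asym} and Theorem~\ref{main} to show that there are $O(L_n)$ maximal ancestral graphs. Such a graph has no obstruction. A single sink would be a descendant of one of its spouses, and two nonadjacent sinks would be joined by an inducing path. So the count in Proposition~\ref{upper} applies. By Lemma~\ref{embed}, a vertex $v$ that splits $B$ gives $b_1\to v\to b_2$ with $b_1\bi b_2$, and a vertex $v$ of type $D$ gives $v\to b\to c$ with $v\bi c$. Neither can occur in a maximal ancestral graph. Thus $k_B=0$, and the bounds~\eqref{count} with $j\ge1$ sum to $o(L_n)$. The graphs with $j=0$ are cores with $D=\emptyset$, and there are at most $L_n$ of these.

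For the second statement, let $G$ be typical, and add the edges $b\to c$ for any subset of the pairs in (T5). The new graph is layered, and different subsets give different models by Proposition~\ref{distinct}. By (T3), $b$ was already an ancestor of $c$, so the ancestral relations do not change. Consider an inducing path that uses a new edge $b\to c$. It ends at $b$, because the edge has no arrowhead there. It also ends at $c$, because $c$ has no children. But $b$ and $c$ were already joined in $G$ by the path $b\bi b'\bi c$ from (T4), which is inducing by (T3). So all these graphs have the same maximal ancestral graph.
\end{proof}

The count explains why the set $M$ appears. A set of vertices with no spouses lies in no obstruction, so it is limited only by acyclicity. Taking $k$ vertices out of the layers for this purpose costs a factor of about $2^{\lambda kn}$. In return, each of the $\beta n$ vertices of $B$ can choose its place in their order, which gains $(1+k/2)^{\beta n}$. The best choice is $k=3$. These vertices then play the part of vertex $3$ in the example of the introduction, for a positive fraction of all pairs at once. The vertex of $D$ neither gains nor loses at the exponential scale, and is present only because its label can be chosen in order $n$ ways.

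The implied constants come from the regularity lemma, so the results give no numerical information for small $n$. They also concern the uniform distribution on all models, under which the graphs are dense. We do not address sparse models or the exact computation of $N_n$.

\section{Sampling and Markov Chains on Nested Models}\label{sampling}

Theorem~\ref{main} lets us sample models without ever testing two graphs for equivalence.

\begin{cor}
There is a polynomial time randomized algorithm that outputs a maximal arid graph on $n$ vertices whose nested model is within total variation distance $2^{-\Omega(n)}$ of a uniformly random nested model.
\end{cor}
\begin{proof}
Generate a random layered graph. The sizes of its parts are drawn from $O(n^2)$ possibilities with explicit integer weights of $O(n^2)$ bits. The layout is then uniform, and the edges come from independent choices among at most $20$ options each. Making these choices with polynomially many fair bits adds an error of at most $2^{-n}$. Lemma~\ref{typ}, Proposition~\ref{distinct} and Theorem~\ref{main} give the bound on the distance.
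\end{proof}

For DAG models, the approach to sampling in~\cite{HJY,BT} is a Markov chain whose moves add or remove at most one adjacency. No chain of this kind mixes rapidly on the set of all nested models. By Proposition~\ref{distinct}, we may speak of the adjacencies of a model, meaning those of any of its maximal arid graphs.

\begin{prop}
Consider a Markov chain on the nested models on $n$ vertices with uniform stationary distribution $\pi$. If each move changes at most $n/20$ adjacencies at any vertex, then the mixing time is $2^{\Omega(n)}$.
\end{prop}
\begin{proof}
Let $X$ be the set of models in which vertex $1$ has degree at least $0.63n$. The model of a typical graph is in $X$ exactly when $1\in C$, so by symmetry $\pi(X)\to\alpha<1/2$. A move out of $X$ must start from a model in which this degree is between $0.63n$ and $0.68n$. By (T1) and Theorem~\ref{main}, such models have total probability $2^{-\Omega(n)}$. So the bottleneck ratio $\Phi(X)$ is $2^{-\Omega(n)}$, and the mixing time is at least $1/(4\Phi(X))$ by~\cite[Theorem 7.3]{LPW}.
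\end{proof}

\end{document}
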